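# The Localization Length of Random Band Matrices with Preferential Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semi-infinite random band matrix of bandwidth $b$ with an independent random diagonal of strength $W$. We prove that, almost surely, every eigenfunction at a bulk energy $E$ has localization length $(1+o(1))\,2\beta\pi^2\rho(E)^2B_2$ as $b\to\infty$. Here $\beta=1,2$ is the symmetry index, $\rho$ is the deformed semicircle density and $B_2$ is the second moment of the variance profile. The result is uniform for $b^{-1/2}\le W\le b^{1/2}(\log b)^{-C}$. The band entries may have any symmetric sub-Gaussian law with bounded density, and the profile need only satisfy upper and lower bounds. The diagonal needs a bounded density with a logarithmic moment, Hölder continuous at $E$ when $W$ is large. In this range we thus prove the $\sigma$ model formula of Frahm and Müller-Groeling and of Fyodorov and Mirlin, and extend it to non-Gaussian matrices.

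---

Numerical work [1] and the supersymmetric calculation of Fyodorov and Mirlin [2] showed long ago that eigenfunctions of random band matrices (RBM) should be localized on the scale $b^2$. Shepelyansky's study of two interacting particles led to RBM with a preferential basis, in which a large random diagonal reduces this scale to $b^2/W^2$ [3]. Frahm and Müller-Groeling [4], and independently Fyodorov and Mirlin [5], found one formula for the localization length that covers both situations. Their derivations assume Gaussian band entries and rest on a saddle point approximation without error bounds.

Rigorous results have mostly concerned the order of magnitude. Following [6], Drogin [7] proved localization on the scale $O(b^2)$ for block tridiagonal RBM. Yau and Yin, and Erdős and Riabov, proved delocalization for matrices of size up to $b^{2-\epsilon}$ [8]. Closest to a preferential basis is Yin's treatment of the block Anderson model at arbitrary coupling [9], which finds the localization scale up to factors $b^{\epsilon}$. Exact formulas exist for special Gaussian models, such as the white noise wire solved by Grabsch [10]. None of these works gives the constant of [2,4,5], or the dependence on a strong diagonal.

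The purpose of this letter is to prove the formula of [4,5], with its constant, for general entries, profiles and diagonal distributions. We add one site at a time and replace the missing sites by their self-energy. The imaginary part of a diagonal Green's function is then almost a martingale, and its quadratic variation gives the decay rate. Growing a wire in small steps goes back to [11]. Trading randomness for self-energy is the method of characteristics [12], and our equation (28) is a site-by-site analogue of the two-loop equation of [8]. The coefficient $B_2$ comes from a version of Spitzer's ladder height identity [13].

The model is the Hermitian matrix
$$H_{ij}=V_i\delta_{ij}+\sqrt{S_{ij}}\,w_{ij}\qquad(i,j=1,2,\dots).\tag{1}$$
We fix $K\ge2$ and make three assumptions.

(A) $S_{ij}=S(i-j)$, where $S$ is even, is supported in $1\le|r|\le b$, has sum one, and satisfies
$$e^{-b^K}\le S(r)\le K/b\quad(1\le r\le b),\qquad S(r)\ge 1/(Kb)\quad(1\le r\le b/K).\tag{2}$$
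We put $B_2=\sum_{r\in\mathbb Z}r^2S(r)$, which agrees with the $B_2$ of [4].

(B) The $w_{ij}$, $i<j$, are independent copies of a symmetric variable $w$ with $\mathbb E|w|^2=1$ and $\mathbb Ee^{|w|^2/K}\le2$. Either $w$ is real ($\beta=1$), or its real and imaginary parts are i.i.d. ($\beta=2$). The density of $\operatorname{Re}w$ is at most $K$.

(C) The $V_i$ are real, i.i.d. and independent of the $w_{ij}$. They have a density $\rho_0\le K/W$, and $\mathbb E\log^2(2+|V|)\le b^K$.

By Carleman's criterion, $H$ is almost surely essentially self-adjoint on finitely supported vectors. Let $F(z)=\mathbb E(V-z)^{-1}$. We call $E$ a *bulk energy* if there is an $m$ with
$$m=F(E+m),\qquad \Gamma:=\operatorname{Im}m\ge\frac1{K(1+W)},\tag{3}$$
and if, in the case $W\ge\log b$,
$$|\rho_0(v)-\rho_0(E)|\le \frac KW\Big|\frac{v-E}{W}\Big|^{1/K}\quad\text{for all }v.\tag{4}$$
The Schwarz lemma shows that $m$ is unique. The deformed semicircle density is $\rho(E)=\Gamma/\pi$.

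The number of resonant sites within one bandwidth is of order $M=b\Gamma^2$. The regimes of [4] are (i) $W\gg\sqrt b$, where $M\ll1$; (ii) $1\ll W\ll\sqrt b$; and (iii) $W\lesssim1$, which contains ordinary RBM at $W=b^{-1/2}$. We treat (iii), the crossover, and (ii) up to a logarithmic distance from its upper end.

**Theorem.** *There is $C_*=C_*(K)$ with the following property. Assume (A)–(C), $b\ge C_*$ and $b^{-K}\le W\le b^{1/2}(\log b)^{-C_*}$. Let $\mathcal I$ be an interval of bulk energies. Almost surely the spectrum of $H$ in $\mathcal I$ is pure point and simple, and every eigenfunction $\psi$ with eigenvalue $E\in\mathcal I$ satisfies, for all sufficiently large $k$,*
$$e^{-(1+1/\log b)\,k/\xi}\le\Big(\sum_{j\ge k}|\psi_j|^2\Big)^{1/2}\le e^{-(1-1/\log b)\,k/\xi},\tag{5}$$
*where*
$$\xi=\xi(E)=2\beta\pi^2\rho(E)^2B_2 .\tag{6}$$

Fix a bulk energy. Constants $c,C$ depend only on $K$. We write $\lambda=\log b$, $\varepsilon=M^{-1/2}$ and $\kappa=F'(E+m)$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

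The imaginary part of (3) gives $\mathbb E|V-E-m|^{-2}=1$. Together with (C) this yields $\Gamma\le1$, $\Gamma\asymp(1+W)^{-1}$ and $1/\xi\asymp\varepsilon^2/b$. For $\operatorname{Im}z\ge\Gamma/4$,
$$\mathbb E|V-z|^{-1}\le C\Gamma\lambda,\qquad \mathbb E|V-z|^{-2}\le C,\qquad |F^{(r)}(z)|\le C\Gamma^{1-r}\quad(r=1,2,3).\tag{7}$$

We use two inequalities from [14]. If $y$ has independent centered coordinates with bounded sub-Gaussian norms, then
$$\mathbb P(|y^*\mathsf Ay-\mathbb Ey^*\mathsf Ay|>u)\le C\exp\big(-c\min(u^2/\|\mathsf A\|_2^2,\;u/\|\mathsf A\|)\big).\tag{8}$$
If the coordinates are copies of $w$, then for every fixed vector $y_0$,
$$\mathbb P(\|\mathsf Ay-y_0\|<\tfrac12\|\mathsf A\|_2)\le2\exp(-c\|\mathsf A\|_2^2/\|\mathsf A\|^2).\tag{9}$$

We now define the open system. Let $s_j$ be the diagonal matrix with entries $S_{ij}$, and let $P_k$ project onto the sites in $(k-b,k]$. Fix a site $x$. On $[1,k]$ put
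$$A_k=H_{[1,k]}-E-m\sum_{j>k}s_j,\qquad G_k=A_k^{-1},\qquad X_k=\operatorname{Im}(G_k)_{xx}.\tag{10}$$
Inverses are extended by zero where necessary. The Ward identity reads
$$\operatorname{Im}G_k=\Gamma\sum_{j>k}G_k^*s_jG_k=\Gamma\sum_{j>k}G_ks_jG_k^*.\tag{11}$$
Since the entries have densities, all inverses below exist almost surely. Also $X_k>0$, because $(G_k)_{kx}$ is a nonzero rational function of the entries. Our main task is to show that, almost surely,
$$\text{every limit point of }-\frac{\log X_k}{2k}\text{ equals }\frac{1+O(\lambda^{-2})}{\xi}.\tag{12}$$

Let $\mathcal F_k$ be generated by $H_{[1,k]}$. Until further notice we condition on $\mathcal F_{k_0}$ for some $k_0\ge x$, and all estimates are uniform in this conditioning. Times lie in $[k_0+b^2,k_0+4b^2]$. Each lemma uses its predecessors at most $b^{3/2}$ steps further back, so all of them hold from $k_0+2b^2$ on.

An event is *likely* if it fails with probability at most $b^Ce^{-\lambda^2}$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le\lambda^CZ$ is likely. We distinguish two cases:

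- the *strong case* $W\ge\lambda^{C_1}$, where we put $\omega=W^{-2/K}+\varepsilon$;
- the *crossover case* $W<\lambda^{C_1}$, where $1/\Gamma\prec1$ and we put $\omega=b^{-1/200}$.

In the strong case the exponents hidden in $\prec$ do not depend on $C_1$. We can therefore choose first $C_1$ and then $C_*$ so that $\omega$ and $\varepsilon^{1/2}$ are smaller than every negative power of $\lambda$ that we need.

We first bound the Green's function near the open end, whatever lies further back. Schur complements preserve the property $\operatorname{Im}B\le0$. Hence the block of $G_k$ on a set $\Omega$ has the form $(H_\Omega+B)^{-1}$, where $\operatorname{Im}B\le0$ and $B$ is independent of $H_\Omega$.

**Lemma 1.** *Let $\Omega$ lie in an interval of $Lb$ sites, $1\le L\le b$. Let $T=H_\Omega+B$, with $B$ deterministic and $\operatorname{Im}B\le0$. The $V_i$ need only be independent with densities at most $2K/W$.*

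*(a) $\mathbb P(\|T^{-1}\|\ge t)\le C|\Omega|/(Wt)$ for $t>0$.*

*(b) For $\eta\ge\lambda^3/(b\Gamma)$, it is likely that $\operatorname{tr}\operatorname{Im}(T-i\eta)^{-1}\le C\Gamma Lb$.*

*(c) It is likely that, for all $r\ge CL\lambda^3$, the $r$th largest singular value of $T^{-1}$ is at most $C\Gamma Lb/r$.*

*Proof.* Let $G=(T-i\eta)^{-1}$. If $\|Ty\|\le\eta\|y\|$, then $y'=(T-i\eta)y$ satisfies $\langle y',\operatorname{Im}G\,y'\rangle\ge\eta\|y\|^2\ge\|y'\|^2/(4\eta)$. Thus at most $4\eta\operatorname{tr}\operatorname{Im}G$ singular values of $T$ are $\le\eta$. Integration over $V_i$ gives $\mathbb E\operatorname{Im}G_{ii}\le2\pi K/W$, and (a) follows. Applying (b) at dyadic $\eta$ gives (c).

To prove (b) for $W\ge1$ we use Lemma 2 of Graf and Vaghi [15]. It states that $\int\det\operatorname{Im}(\operatorname{diag}v-\mathsf A)^{-1}d^nv\le\pi^n$ whenever $\operatorname{Im}\mathsf A>0$. Expanding in principal minors, and using $0\le\eta\operatorname{Im}G\le1$, we get
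$$\mathbb Ee^{\eta\operatorname{tr}\operatorname{Im}G/2}\le\mathbb E\det(1+\eta\operatorname{Im}G)\le(1+C\eta\Gamma)^{Lb}.$$
Markov's inequality gives (b).

Now let $W<1$, so that $\Gamma\asymp1$. Let $G^{(i)}$ be the inverse with site $i$ removed. The matrix $G-G^{(i)}=Ge_ie_i^*G/G_{ii}$ has trace norm at most $1/\eta$. Put $y=Ge_i/G_{ii}=e_i-G^{(i)}Te_i$ and $Q=\eta-\operatorname{Im}B$. From $\operatorname{Im}G_{ii}=|G_{ii}|^2\|Q^{1/2}y\|^2$ we get $|G_{ii}|\le\|Q^{1/2}y\|^{-2}$.

Put $t_i=\operatorname{tr}s_i\operatorname{Im}G^{(i)}$. Apply (9) to the $i$th column of $H_\Omega$, with $\mathsf A=Q^{1/2}G^{(i)}s_i^{1/2}$. Here $\|\mathsf A\|_2^2=t_i$ and $\|\mathsf A\|^2\le K/(b\eta)$. It is therefore likely that $t_i\ge1$ implies $|G_{ii}|\le4$.

For an interval $I$ of $\lfloor b/K\rfloor$ sites, let $a=b^{-1}\sum_{i\in I\cap\Omega}\operatorname{Im}G_{ii}$. By (2), $t_i\ge a/K-2$ on $I\cap\Omega$. So $a>3K$ would imply $a\le4$, which is impossible. Summing over such intervals gives (b). ∎

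**Lemma 2.** *Let $G=(A_k-i\eta1_\Omega)^{-1}$, where $\Omega$ is deterministic and $0\le\eta\le\Gamma$. With $P=P_k$,*
$$\|PGP\|\prec1/\Gamma,\qquad\|PGP\|_2^2\prec b,\qquad\|PGP\|_1\prec b\Gamma,\tag{13}$$
*and, for each fixed $i\le k$,*
$$\|PGe_i\|^2+\|PG^*e_i\|^2\prec\Gamma^{-1}\operatorname{Im}G_{ii}+\Gamma^{-2}1_{i>k-2b}.\tag{14}$$

*Proof.* Write $A=G^{-1}$ and fix $i\le k-2b$. Let $I\subset(k-b,k]$ be an interval of $\lfloor b/K\rfloor$ sites, with right half $I'$. We claim that
$$\|\psi_I\|\prec\|\psi_{I'}\|+\|f\|/\Gamma\tag{15}$$
simultaneously for all solutions of $A\psi=\alpha e_i+f$, where $\alpha\in\mathbb C$ and $f$ is supported in $(k-2b,k]$.

Put $\tau=\min(2,4K/W)\le C\Gamma$. The values with $|V-E-\operatorname{Re}m|>\tau$ contribute at most $1/2$ to $\mathbb E|V-E-m|^{-2}=1$. Hence there is a set $\mathcal J$, within distance $\tau$ of $E+\operatorname{Re}m$, with $\mathbb P(V\in\mathcal J)=\Gamma^2/2$. Let $R=\{j\in I':V_j\in\mathcal J\}$. It is likely that $|R|\asymp M$. We condition on $R$ and $V_R$, which at most doubles the other densities.

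The sites $\le k-2b$ are not coupled to $R$, and we eliminate them. With $\Omega'=(k-2b,k]\setminus R$ and $Y=H_{R\Omega'}$, the equations become
$$T\psi_{\Omega'}+Y^*\psi_R=\alpha e'+f_{\Omega'},\qquad Y\psi_{\Omega'}+A_{RR}\psi_R=f_R.$$
The matrix $T$ and the vector $e'$ are independent of $Y$.

Remove the $\lfloor c_0M\rfloor$ largest singular values from $T^{-1}$, where $c_0$ is a small constant. By Lemma 1(c), the remainder factors as $N=N_1N_2$ with $\|N_r\|^2\prec1/\Gamma$ and $\|N_r\|_2^2\prec b\Gamma$. Then
$$\psi_{\Omega'}=y+N(f_{\Omega'}-Y^*\psi_R),$$
where $y$ lies in a space $\mathcal Y$ that is independent of $Y$ and has dimension at most $c_0M+1$. It is likely that
$$\|YN_1\|+\|N_2Y^*\|\prec\Gamma^{1/2},\qquad\|A_{RR}\|\prec\Gamma,\qquad\|Yy\|\ge c\Gamma\|y_I\|\quad(y\in\mathcal Y).\tag{16}$$

The first bound follows from (8) and a net in the unit sphere of $\mathbb C^R$. The second follows from the choice of $R$, from (7), and from the usual bound $C\sqrt{|R|/b}$ for the off-diagonal part.

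For the third, condition on the columns of $Y$ outside $I$. Let $\Pi$ project onto the orthogonal complement of the image of $\mathcal Y$ under these columns. Then $\|Yy\|\ge\|\Pi Yy_I\|$, and $\Pi$ has rank at least $|R|/2$. For a fixed unit vector $y_I$, the coordinates of $Yy_I$ are independent with variances $\asymp1/b$. By (8), $\|\Pi Yy_I\|\asymp\Gamma$ with probability $1-Ce^{-cM}$, with constants independent of $c_0$. A net of size $C^{c_0M+1}$ completes the proof of (16).

The equation on $R$ now gives $\|Yy\|\prec\|f\|+\Gamma\|\psi_R\|$, and (15) follows. On the last $b/(2K)$ sites, $\sum_{j>k}s_j\ge c$. Applying (15) to a bounded number of overlapping intervals, we obtain
$$\|P\psi\|^2\prec\Gamma^{-1}\langle\psi,-\operatorname{Im}A\,\psi\rangle+\Gamma^{-2}\|f\|^2.$$

Taking $\psi=Ge_i$, and repeating the argument for the transpose, gives (14). For $\psi=Gf$ with $f=Pf$, the inner product is at most $\|f\|\|P\psi\|$. This gives the first bound in (13). The other two follow from it and Lemma 1(c). ∎

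Next we construct perturbations of the self-energy that are almost preserved when a site is added. Let $S^k$ be the restriction of $S$ to $(-\infty,k]$. On $\mathbb Z$ we have $\langle y,(1+S)y\rangle=\frac12\sum S_{ij}|y_i+y_j|^2\ge c\|y\|^2$ by (2). So the spectrum of $S^k$ lies in $[-1+c,1]$. Moreover $|\kappa|\le1$ and
$$1-\operatorname{Re}\kappa=2\,\mathbb E\big(\operatorname{Im}(V-E-m)^{-1}\big)^2\ge2\Gamma^2.$$

Thus $\mathcal R=(1-\kappa S^k)^{-1}$ has norm at most $C\Gamma^{-2}$. As in the Combes–Thomas argument, this bound survives conjugation by $e^{\pm c\Gamma^2i/b}$. The rows of $S$ have norm $O(b^{-1/2})$, and $\mathcal R=1+\kappa S^k+\kappa^2S^k\mathcal RS^k$. Therefore
$$|(\mathcal R-1)_{ij}|\le Cb^{-1}\Gamma^{-2}e^{-c\Gamma^2|i-j|/b}.\tag{17}$$

A *test matrix* at time $k$ is a deterministic complex diagonal matrix $D$, supported in $(k-b,k]$, with $\|D\|\le1$. We identify it with its diagonal and associate to it a sequence $(\theta_j)_{j\le k}$ and a starting time $k_1$.

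- In the strong case, $\theta=0$ and $k_1=k-b$.
- In the crossover case, $\theta=\kappa\mathcal RD$, so that $\theta=\kappa(D+S^k\theta)$, and $k_1=k-\lceil b\lambda^2/\Gamma^2\rceil$.

For $k_1\le n\le k$ define
$$\begin{gathered}D^{(n)}=D+\sum_{n<j\le k}\theta_js_j,\qquad\pi_n=D^{(n-1)}_{nn}+\operatorname{tr}(s_nG_{n-1}D^{(n-1)}G_{n-1}),\\ \delta_n=\operatorname{tr}(s_nG_{n-1})-m/2,\qquad\zeta_n=E+m+\delta_n.\end{gathered}\tag{18}$$
The restriction of $D^{(n)}$ to $[1,n]$ is supported in $(n-b,n]$ and has norm $\prec1$. At $n=k_1$ its norm is $O(b^{-10})$, by (17).

**Lemma 3.** *For $k_1<n\le k$ and $z$ on the segment from $E+m$ to $\zeta_n$, we have $F'(z)\pi_n-\theta_n\prec\omega$.*

*Proof.* We have $\operatorname{Im}\zeta_n\ge\Gamma/2$, and (13) gives $\pi_n\prec1$ and $\delta_n\prec\Gamma$. In the strong case the claim follows from (4):
$$|F'(z)|=\Big|\int\frac{\rho_0(v)-\rho_0(E)}{(v-z)^2}\,dv\Big|\le\frac{C|z-E|^{1/K}}{W^{1+1/K}\operatorname{Im}z}\prec W^{-2/K}.$$

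In the crossover case it suffices to prove, for every $k$ and $D$,
$$\delta_{k+1}\prec\omega,\qquad\operatorname{tr}(s_{k+1}G_kDG_k)-\sum_{i\le k}S_{k+1,i}\theta_i\prec\omega.\tag{19}$$
Indeed, apply (19) at time $n-1$ to a multiple of $D^{(n-1)}$. The sequence associated to $D^{(n-1)}$ is the restriction of $\theta$, so $\pi_n=(D+S^k\theta)_n+O_\prec(\omega)$.

We first prove (19) with extra absorption. Put $L=\lceil b^{1/100}\rceil$, $\eta=L^{-3/2}$ and $\Omega=(k-Lb,k]$. For $|t|\le\eta/2$, let $\hat G(t)$ be the $\Omega$ block of $(A_k-i\eta1_\Omega-tD)^{-1}$. Its norm is at most $2/\eta$. Let $\gamma_i(t)$ be the average of $\hat G_{ii}(t)$ over $H_\Omega$, and set $\gamma_i=m$ for $i>k$.

Resampling a row and column changes $\hat G$ by a matrix of rank at most two. By McDiarmid's inequality, $\operatorname{tr}s_j\hat G$ and $\operatorname{tr}s_j\hat GD\hat G$ deviate from their means by $O_\prec(\eta^{-2}\sqrt{L/b})$. We combine this with Schur's formula, (8) and the bound $\|\hat G-\hat G^{(i)}\|_1\le2/\eta$. For $k-(L-1)b<i\le k$ the result is
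$$\gamma_i=F(z_i)+O(b^{-1/3}),\qquad z_i=E+i\eta+tD_{ii}+(S\gamma)_i.\tag{20}$$

Since $|1-\kappa|\ge2\Gamma^2$, the implicit function theorem gives $m_\eta=m+O_\prec(\eta)$ with $m_\eta=F(z_*)$, where $z_*=E+i\eta+m_\eta$. We compare in the hyperbolic metric, as is customary for such equations [16]. We have $\mathbb E|V-z_*|^{-2}=\operatorname{Im}m_\eta/\operatorname{Im}z_*\le(1+\eta)^{-1}$. By Cauchy–Schwarz,
$$\frac{|F(z)-m_\eta|^2}{\operatorname{Im}F(z)}\le\frac1{1+\eta}\,\frac{|z-z_*|^2}{\operatorname{Im}z}.$$

At $t=0$ put $d_i=|z_i-z_*|^2/\operatorname{Im}z_i\le C\eta^{-3}$. Apply Cauchy–Schwarz to $z_i-z_*=(S(\gamma-m_\eta))_i$ and use (20). This gives
$$d_i\le(1+\eta)^{-1}\sum_{j\le k}S_{ij}d_j+O_\prec(\eta^2)\qquad\big(k-(L-2)b<i\le k+1\big).$$
Iterate $\lceil\lambda^2/\eta\rceil$ times. A walk with step law $S$ travels a distance $Lb/3$ in this time with probability at most $2e^{-c\sqrt L/\lambda^2}$. Hence $d_i\prec\eta$, and $z_i=E+m+O_\prec(\eta^{1/2})$, for $k-Lb/2<i\le k+1$.

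Now differentiate (20) at $t=0$, using Cauchy's estimate for the error. Let $y$ be $\gamma'(0)$ restricted to $(k-Lb/2,k]$, and write $(1-\kappa S^k)y=\kappa D+r$. Then $r_i\prec\eta^{1/2}(1+|(Sy)_i|)$ for $i>k-Lb/2+b$, and $|r_i|\le C\eta^{-2}$ elsewhere. By (17), $\mathcal R$ has norm $\prec1$ for the weighted norm $\sup_ie^{-c'\Gamma^2(k-i)/b}|y_i|$, if $c'$ is small. So $y-\theta\prec\eta^{1/2}$ in this norm. This proves (19) with $\hat G=\hat G(0)$ in place of $G_k$.

It remains to remove the absorption. With $J=i\eta\hat G$, we have on $\Omega$
$$G_k-\hat G=-i\eta\,\hat G(1+J)^{-1}\hat G.$$
Lemma 1(b) gives $\|J\|_2^2\le\eta\operatorname{tr}\operatorname{Im}\hat G\le C\eta Lb$. Remove the singular values of $J$ above $1/2$. This shows that $(1+J)^{-1}$ is the sum of a matrix of norm at most $2$ and a matrix of rank at most $C\eta Lb$.

Summing (14) over $\Omega$ gives $\|P\hat G\|_2^2+\|\hat GP\|_2^2\prec Lb$. So $P(G_k-\hat G)P$ is a matrix of trace norm $\prec\eta Lb$ plus one of rank at most $C\eta Lb$. By (13) its operator norm is $\prec1$. Its trace norm is therefore $\prec\eta Lb\le\omega b$, and (19) follows. ∎

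We are ready to add a site. For $|t|\le\lambda^{-C}$ put $G_n(t)=(A_n-t\Gamma D^{(n)})^{-1}$. In the step from $n-1$ to $n$ we abbreviate
$$G=G_{n-1}(t),\quad X=X_{n-1},\quad P=P_{n-1},\quad s=s_n,\quad h=(H_{in})_{i<n},\quad m_n=m+t\Gamma\theta_n.$$
Let $\tilde G=(G^{-1}+m_ns)^{-1}=G-m_nGs\tilde G$. Schur's formula gives
$$\begin{gathered}G_n(t)=\tilde G+g\,uv^*,\qquad u=\tilde Gh-e_n,\qquad v^*=h^*\tilde G-e_n^*,\\ g=(V_n-z)^{-1},\qquad z=E+m/2+t\Gamma D^{(n)}_{nn}+h^*\tilde Gh.\end{gathered}\tag{21}$$

By a Neumann series, $G$ and $\tilde G$ satisfy (13). Their $x$th rows and columns, restricted by $P$, have squared norms $\prec X/\Gamma$. By Cauchy's estimate, derivatives at $t=0$ cost only powers of $\lambda$. Every quadratic form in $h$ that occurs below obeys
$$h^*\mathsf Ah-\operatorname{tr}s\mathsf A\prec b^{-1}\|P\mathsf AP\|_2\tag{22}$$
by (8), and a grid makes this uniform in $t$.

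Let $\zeta_n(t)$ be $z$ with $h^*\tilde Gh$ replaced by $\operatorname{tr}sG$. Then $\zeta_n(0)=\zeta_n$, $\zeta_n'(0)=\Gamma\pi_n$ and $z-\zeta_n(t)\prec\Gamma\varepsilon$. In particular $\operatorname{Im}z\ge\Gamma/4$ and $|g(t)|\le2|g(0)|$.

In each step we multiply the increments by the indicator of the likely event on which (22) and the $\mathcal F_{n-1}$-measurable bounds already proved hold. We then write $\mathbb E_n$ for the average over $(h,V_n)$. This event does not involve $V_n$. When a polynomial in $h$ is averaged, the restriction on $h$ can be dropped with negligible error.

Put $q_n=b^{-1}(1+|g(0)|/\Gamma)$. By (7), $q_n\le C\varepsilon^2$ and $\mathbb E_nq_n^2\le C\varepsilon^2/b$. Freedman's martingale inequality therefore gives, for sums over at most $b\lambda^C$ steps,
$$\Delta_n\prec q_n\quad\Longrightarrow\quad\sum_n(\Delta_n-\mathbb E_n\Delta_n)\prec\varepsilon.\tag{23}$$

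The increment of $G_n(t)_{xx}$ is $\Delta G_{xx}=ga-m_n(Gs\tilde G)_{xx}$, where $a=h^*\tilde Ge_xe_x^*\tilde Gh\prec X/(b\Gamma)$. Thus $\Delta G_{xx}\prec q_nX$. Define
$$f_n=F(\zeta_n(t))-m_n,\quad Z_n=(GsG)_{xx},\quad Y_n=(GsGsG)_{xx},\quad Y_n^d=\sum_iS_{in}^2G_{xi}G_{ii}G_{ix}.$$
The bounds above give $Z_n\prec X/(b\Gamma)$ and $|Y_n|+|Y_n^d|\prec\varepsilon^2X/b$. We claim that
$$\mathbb E_n\Delta G_{xx}=f_nZ_n+O_\prec\big(\varepsilon^2\Gamma|Z_n|+|Y_n|+|Y_n^d|+\varepsilon^3X/b\big).\tag{24}$$
In particular the error is always $O_\prec(\varepsilon^2X/b)$.

To prove (24), average over $V_n$, which replaces $g$ by $F(z)$, and expand $F$ to second order about $\zeta_n(t)$. By (7), the remainder contributes $O_\prec(\varepsilon^3X/b)$. Write $z-\zeta_n(t)=\mathring z+O_\prec(\Gamma/b)$, where $\mathring z$ is the centered form $h^*\tilde Gh-\operatorname{tr}s\tilde G$ and the second term does not depend on $h$.

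- The term of order zero, together with $-m_n(Gs\tilde G)_{xx}$, gives $f_nZ_n+O_\prec(\Gamma^2|Y_n|+X/b^3)$.
- At first order, $\mathbb E\mathring za=(2/\beta)Y_n+c_4Y_n^d+O_\prec(\varepsilon^2X/b^2)$, where $c_4=\mathbb E|w|^4-1-2/\beta$.
- At second order, $\mathbb E\mathring z^2a$ is $\mathbb E\mathring z^2\,\mathbb Ea$ plus a joint cumulant of three quadratic forms. Since $w$ is symmetric, such a cumulant, written in real coordinates, is a combination of terms $\operatorname{tr}\mathsf{ABC}$, $\sum_i\mathsf A_{ii}(\mathsf{BC})_{ii}$ and $\sum_i\mathsf A_{ii}\mathsf B_{ii}\mathsf C_{ii}$. Bound the form $a$ in trace norm and the other two in operator norm. The cumulant is then $\prec X/(b\Gamma)^3$.

Multiplying by the derivative bounds in (7) proves (24).

**Lemma 4.** *We have $\delta_n\prec\Gamma\varepsilon$ and $\log(X_{n'}/X_n)\prec\varepsilon(1+|n-n'|/b)$.*

*Proof.* Take $t=0$ and $D=bP_ks_{k+1}/K$. Put $\Phi_n=\sum_{i\le n}D^{(n)}_{ii}((G_n)_{ii}-m)$. Then $\Phi_k=b\delta_{k+1}/K$, and $\Phi_{k_1}$ is negligible. By (21),
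$$\Phi_n-\Phi_{n-1}=g\,v^*D^{(n)}u-m\pi_n-\theta_n\delta_n+O_\prec(\Gamma/b).$$

The quantity $v^*D^{(n)}u-\pi_n$ is $O_\prec(\varepsilon)$ and has mean $O_\prec(1/b)$. Likewise $F(z)-F(\zeta_n)$ is $O_\prec(\Gamma\varepsilon)$ and has mean $O_\prec(\Gamma\varepsilon^2)$. So the increment is $O_\prec(b\Gamma q_n)$, and its mean is
$$(F(\zeta_n)-m)\pi_n-\theta_n\delta_n+O_\prec(\Gamma\varepsilon^2).$$
Denote its centered part by $\nu_n$. Lemma 3 and (23) give
$$\frac bK\delta_{k+1}=\sum_n\nu_n+O_\prec\Big(b\omega\max_n|\delta_n|+b\Gamma\varepsilon^2\Big),\qquad\sum_n\nu_n\prec b\Gamma\varepsilon,\tag{25}$$
where $k_1<n\le k$. Thus $|\delta_{k+1}|\le\frac12\max_n|\delta_n|+O_\prec(\Gamma\varepsilon)$. Starting from $\delta_n\prec\Gamma$ and iterating $\lceil\lambda^2\rceil$ times proves the first claim.

It follows that $f_n(0)\prec\Gamma\varepsilon$. By (24), the increment of $\log X_n$ has mean $O_\prec(\varepsilon/b)$. It is also $O_\prec(q_n)$, so (23) gives the second claim. ∎

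The drift $f_nZ_n$ could still be larger than the effect we want to compute. The next lemma shows that it is not. Quantities written without an argument are from now on taken at $t=0$.

**Lemma 5.** *For every test matrix $D$ at time $k$,*
$$\Gamma(G_kDG_k)_{xx}\prec\varepsilon X_k,\qquad\Gamma^2(G_kDG_kDG_k)_{xx}\prec\omega X_k.$$
*Moreover, on a likely event $\kappa\delta_{k+1}Z_{k+1}/X_k$ agrees with a variable that is bounded by one and has expectation $O_\prec(\omega\varepsilon^2/b)$.*

*Proof.* By Lemma 4, $X_n=X_{k_1}(1+O_\prec(\varepsilon))$ for $k_1\le n\le k$. Let $X_{k_1}\mu_n(t)$ be the centered part of $\Delta G_{xx}$. Summing (24) gives
$$G_k(t)_{xx}=(G_{k_1})_{xx}+\sum_nf_n(t)Z_n(t)+X_{k_1}\sum_n\mu_n(t)+O_\prec(\varepsilon^2X_k).\tag{26}$$
All terms are analytic in $t$. By (23), the first two derivatives of $\sum_n\mu_n$ at zero are $O_\prec(\varepsilon)$. Lemmas 4 and 3 and Cauchy's estimate give
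$$f_n\prec\Gamma\varepsilon,\qquad f_n'\prec\Gamma\omega,\qquad f_n''\prec\Gamma,\qquad|Z_n'|+|Z_n''|\prec X_k/(b\Gamma).$$

The first derivative of (26) therefore yields
$$\Gamma|(G_kDG_k)_{xx}|/X_k\prec\varepsilon+\omega\max_n\,b\Gamma|Z_n|/X_{n-1}.$$
For $D=bP_ks_{k+1}/K$ this is a recursion for $b\Gamma|Z_n|/X_{n-1}$. Iterating it as before gives $Z_n\prec\varepsilon X_{n-1}/(b\Gamma)$. The first claim then follows for every $D$, and the second derivative of (26) gives the second.

In the strong case $\kappa\prec\omega$, so the last claim is immediate. Consider the crossover case, in which $\varepsilon\prec b^{-1/2}$. Polarizing the second claim gives $Z_n'\prec\omega X_k/b$. For $D=bP_ks_{k+1}/K$, equations (25) and (26) become
$$\frac bK\delta_{k+1}=\sum_n\nu_n+O_\prec(\omega b^{1/2}),\qquad\frac{b\Gamma Z_{k+1}}{KX_k}=\sum_n\mu_n'+O_\prec(\omega b^{-1/2}).$$
The two sums are martingales, of sizes $O_\prec(b^{1/2})$ and $O_\prec(b^{-1/2})$. By orthogonality of increments, it suffices to show $\mathbb E_n\nu_n\mu_n'\prec\omega/b$.

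Let $\hat g(t)=(V_n-\zeta_n(t))^{-1}-F(\zeta_n(t))$, which does not depend on $h$. We have $\nu_n=\hat g\pi_n+O_\prec(\varepsilon)$ and $\mu_n'\prec1/b$. At fixed $V_n$, the average of $X_{k_1}\mu_n(t)$ over $h$ is $\hat g(t)Z_n(t)+O_\prec(\varepsilon X_k/b)$. Its derivative at zero is
$$O_\prec(|Z_n|+|Z_n'|+\varepsilon X_k/b)=O_\prec(\omega X_k/b),$$
which gives the required bound. ∎

We can now find the mean increment of $\log X_n$. Let $\sigma$ be a diagonal matrix of independent random signs. The averages over $\sigma$ of $(Gs\sigma Gs\sigma G)_{xx}$ and of $|(Gs\sigma G)_{xx}|^2$ are $Y_n^d$ and $\sum_iS_{in}^2|G_{xi}G_{ix}|^2$. Lemma 5 applies to each fixed $\sigma$. By Markov's inequality, it is likely to fail for at most a fraction $b^{-10}$ of the signs, and for these we use Lemma 2. Hence
$$|Y_n|+|Y_n^d|\prec\omega\varepsilon^2X/b,\qquad|Z_n|^2+\sum_iS_{in}^2|G_{xi}G_{ix}|^2\prec\varepsilon^4X^2/b.$$

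For $j>k$ define
$$U_k(j)=(G_k^*s_jG_k)_{xx},\qquad \widetilde U_k(j)=(G_ks_jG_k^*)_{xx}.$$
For any such family we write $y[n]=y_{n-1}(n)$. The fourth moment formula for $h$ gives $\mathbb E|a|^2=(2/\beta)U[n]\widetilde U[n]$ and $\mathbb Ea^2=0$, both up to $O_\prec(\varepsilon^4X^2/b)$. By Lemma 4, the averages of $|g|^2$ and $g^2$ over $V_n$ are $1+O_\prec(\varepsilon)$ and $\kappa+O_\prec(\varepsilon)$.

Also $X_n-X=\operatorname{Im}(ga)+O_\prec(\varepsilon X/b)$, and $2(\operatorname{Im}ga)^2=|ga|^2-\operatorname{Re}(ga)^2$. We expand the logarithm to second order and use (24) and $\mathbb E_nq_n^3\le C\varepsilon^4/b$. This yields
$$\mathbb E_n\log\frac{X_n}{X}=\frac{\operatorname{Im}(\kappa\delta_nZ_n)}{X}-\frac{U[n]\widetilde U[n]}{2\beta X^2}+O_\prec\Big(\frac{\omega\varepsilon^2}b\Big).\tag{27}$$
Lemma 5 controls the first term in expectation. The second determines the localization length.

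**Lemma 6.** *Let $\langle\cdot\rangle$ be the average over an interval of $\Lambda=\lceil b\varepsilon^{-1/2}\rceil$ consecutive times $n$. Then*
$$\Big\langle\frac{U[n]\widetilde U[n]}{X_{n-1}^2}\Big\rangle=\frac{2}{\Gamma^2B_2}\big(1+O_\prec(\varepsilon^{1/2})\big).$$

*Proof.* Extend the interval to the left by $2b\lceil\lambda^2\rceil$ steps. By Lemma 4, on this range $X_n=X_*(1+O_\prec(\varepsilon^{1/2}))$, where $X_*$ is the value $b$ steps before its left end. For $j,j'>k$ put
$$\Theta_k(j,j')=S_{jj'}+\operatorname{tr}(s_jG_ks_{j'}G_k^*).$$
For $j>n$ put $p(n,j)=\Theta_{n-1}(j,n)$ and $\tilde p(n,j)=\Theta_{n-1}(n,j)$. These kernels vanish for $j>n+b$, are $O_\prec(1/b)$, and are at least $S_{nj}$. By (11), each has row sums $1+\operatorname{Im}\delta_n/\Gamma+O_\prec(1/b)=1+O_\prec(\varepsilon)$.

By (21), the increment of $\Theta(j,j')$ is
$$2\operatorname{Re}\big[g\,h^*\tilde Gs_{j'}\tilde G^*s_j\tilde Gh-m\operatorname{tr}(sGs_{j'}G^*s_jG)\big]+|g|^2(u^*s_ju)(v^*s_{j'}v)+O_\prec(b^{-3}).$$
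It is $O_\prec(q_n/b)$. The form and the trace in the bracket are $O_\prec(b^{-2}/\Gamma)$. Since $F(z)-m\prec\Gamma\varepsilon$, the bracket has mean $O_\prec(\varepsilon b^{-2})$. By (22), the two factors multiplying $|g|^2$ equal $p(n,j)$ and $\tilde p(n,j')$ up to $O_\prec(\varepsilon/b)$. Therefore
$$\mathbb E_n\big[\Theta_n(j,j')-\Theta_{n-1}(j,j')\big]=p(n,j)\tilde p(n,j')+O_\prec(\varepsilon b^{-2}).\tag{28}$$

The same calculation with $e_xe_x^*$ in place of $s_{j'}$ applies to $U(j)$. Its increment is $O_\prec(q_nX/(b\Gamma))$ and has mean $U[n]p(n,j)+O_\prec(\varepsilon X/(b^2\Gamma))$. For $\widetilde U$, replace $p$ by $\tilde p$.

Call a family $y_k(j)$, $j>k$, a *$p$-flow* if it vanishes for $j>k+b$, is $O_\prec(1/b)$, and satisfies
$$y_k(j)=\sum_{n\le k}y[n]\,p(n,j)+O_\prec(\varepsilon/b).\tag{29}$$
Its *mass* is $\mathcal M(y)=\sum_{j>k}y_k(j)$. By (23) and (11), $\Gamma U/X_*$ is a $p$-flow and $\Gamma\widetilde U/X_*$ is a $\tilde p$-flow. Both have mass $1+O_\prec(\varepsilon^{1/2})$.

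There are two further flows. Put
$$Q_k(j)=\sum_{j'>k}\Theta_k(j,j')(j'-j),\qquad\widetilde Q_k(j)=\sum_{j'>k}\Theta_k(j',j)(j'-j).$$
These vanish for $j>k+b$ because $S$ is even. Note that $Q[n]$ and $\widetilde Q[n]$ are the mean jumps of $\tilde p$ and $p$ from $n$. By (28), the mean increment of $Q(j)$ is
$$p(n,j)\Big[j-n+\sum_{j'>n}\tilde p(n,j')(j'-j)\Big]+O_\prec(\varepsilon)=Q[n]\,p(n,j)+O_\prec(\varepsilon).$$
So $Q/b^2$ is a $p$-flow, and likewise $\widetilde Q/b^2$ is a $\tilde p$-flow. The traces cancel in the sum of their masses, which leaves
$$\mathcal M(Q)+\mathcal M(\widetilde Q)=2\sum_{j'\le k<j}S_{jj'}(j-j')=B_2.\tag{30}$$

Normalize $p$ to be a Markov kernel. This does not affect (29). Start the chain from the signed measure $y_k$ and stop it when it enters $(k+2b,\infty)$, which takes $O(1)$ steps on average. Subtracting (29) at two times shows that $y_{k+2b}$ is the entrance distribution, and that $(y[n])_{k<n\le k+2b}$ is the occupation measure. Both statements hold up to $O_\prec(\varepsilon)$ in total variation. In particular the mass is constant on our range up to $O_\prec(\varepsilon^{1/2})$.

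The chain also forgets its starting point. By (2), with probability at least $c$ it makes only jumps of length between $b/(4K)$ and $b/(2K)$ until it reaches $(k+2b-b/(2K),k+2b]$. From there it jumps to each site of $(k+2b,k+2b+b/(2K)]$ with probability at least $c/b$. The total variation of a measure of mass zero thus contracts by a factor $1-c$ in every $2b$ time steps.

After $\lceil\lambda^2\rceil$ such rounds we conclude that two $p$-flows $y,y^\circ$ of equal initial mass satisfy
$$\big\langle|y[n]-y^\circ[n]|\big\rangle\prec\varepsilon^{1/2}/b.\tag{31}$$

Finally, sum (29) over $j$ and average over $k$. Apart from boundary terms, which contribute $O_\prec(b/\Lambda)$, the pair $(n,j)$ is counted $j-n$ times. Hence, for a $p$-flow $y$ and a $\tilde p$-flow $\tilde y$,
$$\langle y[n]\widetilde Q[n]\rangle=\mathcal M(y)+O_\prec(\varepsilon^{1/2}),\qquad\langle\tilde y[n]Q[n]\rangle=\mathcal M(\tilde y)+O_\prec(\varepsilon^{1/2}).\tag{32}$$

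The following equalities hold up to a relative error $O_\prec(\varepsilon^{1/2})$. By (32), $\mathcal M(Q)$ and $\mathcal M(\widetilde Q)$ both equal $\langle Q[n]\widetilde Q[n]\rangle$. By (30), both are then $B_2/2$. By (31), we may replace $U[n]$ by $2X_*Q[n]/(\Gamma B_2)$ in the required average. By (32), $\langle Q[n]\widetilde U[n]\rangle=X_*/\Gamma$. This proves the lemma. ∎

To pass to infinite length we need a crude bound on the exceptional events. Put $\phi=G_{n-1}e_x$ and $\phi^+=G_ne_x$. Then
$$\phi^+=\phi-G_n\big(ms\phi+(h^*\phi)e_n\big),\qquad\phi=\phi^++G_{n-1}(ms\phi^++\phi_n^+h)\quad\text{on }[1,n-1].$$
By (11), $X_k/\|P_kG_ke_x\|^2$ lies between $\Gamma S(b)$ and $\Gamma$. The $n$th row of $A_n\phi^+=e_x$ bounds $\phi^+_{n-b}$ in terms of $P_n\phi^+$.

It follows that $X_n/X_{n-1}$ and its inverse are bounded by a fixed polynomial in $1/S(b)$, $1/|w_{n-b,n}|$, $|V_n-E|$, $\|h\|$, and the norms of the blocks of $G_{n-1}$ and $G_n$ on $[n-b,n]$. Also $\log(2+|E|)\le b^C$, by (C) and $\mathbb P(V\in\mathcal J)=\Gamma^2/2$. Lemma 1(a) and (A)–(C) now give
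$$\mathbb E\big[\log^2(X_n/X_{n-1})\mid\mathcal F_{k_0}\big]\le b^C.$$

By Cauchy–Schwarz, the exceptional events are negligible in expectation. Let $\Xi_r=\log(X_{(r+1)\Lambda}/X_{r\Lambda})$, and take $k_0=r\Lambda-3b^2$. For all large $r$, equation (27) and Lemmas 5 and 6 give
$$\mathbb E[\Xi_r\mid\mathcal F_{k_0}]=-\frac{\Lambda}{\beta\Gamma^2B_2}\big(1+O(\lambda^{-2})\big)=-\frac{2\Lambda}\xi\big(1+O(\lambda^{-2})\big).$$
We now drop the conditioning. The variables $\Xi_r-\mathbb E[\Xi_r\mid\mathcal F_{r\Lambda-3b^2}]$ have bounded second moments, and they are orthogonal once their indices differ by a fixed amount. They obey the strong law of large numbers. Borel–Cantelli controls the intermediate times, and (12) is proved.

*Proof of the theorem.* For almost every $E\in\mathcal I$, almost surely the entries of $\mathcal G=(H-E-i0)^{-1}$ exist. The vector $\psi=\mathcal Ge_x$ solves $(H-E)\psi=e_x$. Put $\phi=G_ke_x$ and $\Sigma=mP_k\sum_{j>k}s_j$. Then
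$$\psi=\phi-\mathcal G(\Sigma\phi+1_{>k}H\phi),\qquad\phi=\psi+G_k(\Sigma\psi+1_{\le k}H1_{>k}\psi)\quad\text{on }[1,k].$$
Both brackets are supported in $(k-b,k+b]$. Lemma 1(a), Fatou's lemma and Borel–Cantelli show that the blocks of $\mathcal G$ and $G_k$ on this window have norms at most $e^{o(k)}$. The same holds for the off-diagonal part of $H$. Consequently
$$\|P_k\psi\|^2\le e^{o(k)}X_k,\qquad X_k\le e^{o(k)}\sum_{j>k-b}|\psi_j|^2.$$

By (12), $\psi$ satisfies (5). In particular it is square summable, so $\|(H-E-i\eta)^{-1}e_x\|\le\|\psi\|$ for all $\eta>0$. By Fubini's theorem, almost surely these conclusions hold on a set $\mathcal S\subset\mathcal I$ of full measure.

We apply the Simon–Wolff theorem and spectral averaging [17], in the following form. Suppose $\sup_{\eta>0}\|(H-E-i\eta)^{-1}e_x\|<\infty$ on a set $\mathcal S$ of full measure in $\mathcal I$. Then, for almost every $\tau$, the spectral measure of $H+\tau e_xe_x^*$ at $e_x$, restricted to $\mathcal I$, is pure point and carried by $\mathcal S$.

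The vector $(H+\tau e_xe_x^*-z)^{-1}e_x$ is a multiple of $(H-z)^{-1}e_x$. So at each atom the spectral projection of $e_x$ is a multiple of $\psi$ and satisfies (5). Since $V_x$ has a density, the same statements hold almost surely for $H$ itself, and for every $x$.

It remains to prove simplicity. Let $H'$ be $H$ with its first row and column removed. An eigenfunction of $H'$ is determined by its first $b$ entries. The first column of $H$ is therefore almost surely not orthogonal to any eigenspace of $H'$. Project the eigenvalue equation of $H$ onto such an eigenspace. This forces $\psi_1=0$, and the first row then lowers the multiplicity by one. All other eigenvalues of $H$ are simple.

The largest multiplicities thus satisfy $d(H)\le\max(1,d(H')-1)$. They are at most $b$ and have the same law, so $d(H)\le1$. Every eigenfunction is therefore a multiple of the spectral projection of some $e_x$, and (5) holds for it. ∎

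We now specialize to the ensemble of [3,4]. The band is real, with variance $1/(3(2b+1))$ for $|i-j|\le b$, and its entries may be Gaussian or uniform. An independent diagonal, uniform on $[-W_b,W_b]$, is added. Multiplication by a constant brings this matrix to the form (1) and leaves $\rho^2B_2$ unchanged. In the original units $B_2\sim b^2/9$, and (3) becomes $m=F(E+m/3)$ as $b\to\infty$.

For fixed $W_b>0$, a neighborhood of zero consists of bulk energies, and (6) gives
$$\xi(0)\sim\tfrac12\Gamma_1^2b^2,\qquad\Gamma_1=\frac2{3W_b}\arctan\frac{2W_b}{\Gamma_1}.\tag{33}$$
This is the crossover curve of [4].

Next let $W_b\to\infty$ with $W_b\le b^{1/2}(\log b)^{-C_*}$, and let $|E|\le W_b/2$. For $z$ in the upper half plane with $|z-E|\le1$, we have $F(z)=O(1/W_b)$ and $\operatorname{Im}F(z)\sim\pi/(2W_b)$. The fixed point in (3) therefore exists, and (4) holds. Almost surely every eigenfunction in this energy range has localization length
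$$\xi=(1+o(1))\,\frac{\pi^2}{18}\,\frac{b^2}{W_b^2}.\tag{34}$$
At the other extreme, an ordinary RBM with a flat profile, normalized as in (1), has $\xi\sim\beta(4-E^2)b^2/6$ on compact subsets of $(-2,2)$.

To summarize, under assumptions (A)–(C) the bulk localization length depends to leading order only on the symmetry class, the density $\rho(E)$ and the second moment of the profile. Its value is the one predicted by the $\sigma$ model, from ordinary RBM up to $W=b^{1/2}(\log b)^{-C_*}$. The theorem concerns the asymptotic decay of eigenfunctions on the half-line. It does not cover the remaining logarithmic window below $W=\sqrt b$, nor the predictions of [4,5] for inverse participation ratios.

---

[1] G. Casati, L. Molinari and F. Izrailev, Phys. Rev. Lett. **64**, 1851 (1990).

[2] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67**, 2405 (1991).

[3] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994); P. Jacquod and D. L. Shepelyansky, Phys. Rev. Lett. **75**, 3501 (1995).

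[4] K. Frahm and A. Müller-Groeling, *Analytical results for random band matrices with preferential basis*, arXiv:cond-mat/9507057.

[5] Y. V. Fyodorov and A. D. Mirlin, *Statistical properties of random banded matrices with strongly fluctuating diagonal elements*, arXiv:cond-mat/9507043.

[6] J. Schenker, Commun. Math. Phys. **290**, 1065 (2009); R. Peled, J. Schenker, M. Shamis and S. Sodin, Int. Math. Res. Not. **2019**, 1030; N. Chen and C. K. Smart, arXiv:2206.06439; G. Cipolloni, R. Peled, J. Schenker and J. Shapiro, Commun. Math. Phys. **405** (2024).

[7] R. Drogin, *Localization of one-dimensional random band matrices*, arXiv:2508.05802.

[8] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718; L. Erdős and V. Riabov, *The zigzag strategy for random band matrices*, arXiv:2506.06441.

[9] J. Yin, *The localization scale of the block Anderson model in one dimension at arbitrary coupling and volume*, arXiv:2611.09776.

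[10] A. Grabsch, *Exact Lyapunov spectrum and localization length of the multichannel disordered Schrödinger equation*, arXiv:2611.34455.

[11] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra and N. Kumar, Ann. Phys. **181**, 290 (1988).

[12] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019).

[13] F. Spitzer, Trans. Amer. Math. Soc. **94**, 150 (1960).

[14] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. **18** (2013), Theorem 1.1 and Corollary 2.4, with their standard complex versions.

[15] G. M. Graf and A. Vaghi, *A remark on an estimate by Minami*, arXiv:math-ph/0604033.

[16] O. Ajanki, L. Erdős and T. Krüger, *Quadratic vector equations on complex upper half-plane*, Mem. Amer. Math. Soc. **261** (2019).

[17] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).
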